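# Least Latency in Randomly Placed Coded Storage: A Coding Theorem for Long Codes and FIFO Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-scale analyses of cloud storage usually compare replication with Maximum Distance Separable (MDS) codes. We ask how small the mean read latency can be at a given redundancy, over all linear codes and schedulers, and which codes attain the minimum. We assume $L$ first-in-first-out (FIFO) servers, Poisson requests at load $\lambda<1$, uniformly random placement, and exchangeable chunk service times of finite variance. Schedulers must be stable and assign $k$ reads on arrival, without seeing their service times. For $(n,k)$ codes with $k\to\infty$, $n/k\to d>1$ and $n=o(L)$, we determine the minimum up to a vanishing fraction of one chunk service time. Every code sequence that achieves capacity on the erasure channel attains it, by reading the decodable set with the least unfinished work. Conversely, if $\lambda\ge 1-1/d$, only such codes minimize the mean time until the last read starts, whatever the scheduler. The same converse holds for latency when a file's chunk times are equal, or independent and bounded. For a fixed code and $L\to\infty$, we obtain an exact latency formula for this reading rule. If the code's reception overhead is small, its loss relative to an MDS code is at most proportional to that overhead.

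**Index Terms:** Cloud Storage, Latency, Linear Codes, Erasure Channel, Load Balancing

## I. Introduction

A data center protects a file against failures by cutting it into $k$ chunks and storing $n>k$ coded chunks on different servers. This redundancy also lets a read avoid congested servers. Ghosh and Ramchandran [1] study two layouts from this point of view. In a split-and-replicate system, a request needs one copy of each chunk. In an MDS coded system, any $k$ chunks will do. Both layouts are linear codes, and there are many others, including binary codes that use only XORs.

A small example shows how the code affects latency. Take four servers and a file with two halves $A_1,A_2$, stored in one of three ways:

- split-and-replicate: $(A_1,\ A_1,\ A_2,\ A_2)$;
- one XOR: $(A_1,\ A_1,\ A_2,\ A_1+A_2)$;
- MDS: $(A_1,\ A_2,\ A_1+A_2,\ A_1+2A_2)$.

Suppose each server is busy with probability $1/2$, independently. Both reads can start immediately if the idle servers determine the file. This has probability $9/16$, $10/16$ and $11/16$ respectively. Thus a busy server acts as an erasure.

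The example leaves out feedback. The code decides where earlier reads went, so it shapes the backlogs that later requests must avoid. A scheduler might even delay some requests on purpose in order to keep a decodable set of servers lightly loaded. We show that, for long codes, no such strategy lowers the mean latency below that of a capacity-achieving code with greedy scheduling.

### A. Related Work and Our Contribution

Reading from the $k$ shortest of $n$ queues is analyzed for exponential service in [2]–[4]. The paper [1] gives upper bounds for sub-exponential service and integer redundancy, and names low redundancy with general service as future work. Related policies with phase-type service are treated in [5] under an independence conjecture. Conditions for vanishing queueing delay of parallel jobs appear in [6].

More is known when the scheduler compares unfinished work instead of queue lengths. Asymptotic independence of the servers is proved for $k=1$ in [7]. Shneer and Stolyar [8] prove it for the $k$ least loaded of $n$ servers, with $n,k$ fixed and only a finite mean assumed. Heavy traffic for that policy is studied in [9] with exponential service. In storage terms, these results evaluate one policy for MDS codes. We borrow the monotone coupling used in [7], [8].

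The closest work on general codes is by Soleymani, Jamali and Mahdavifar [10]. They express the running time of a single coded computation as an integral of the block erasure probability, and show that random binary codes approach MDS performance. Their model has no queues, so its erasure probability is given in advance and there is no scheduling problem.

Under the model of Section I-B, our contributions are the following.

- **Any linear code.** We find the large system limit of greedy scheduling, with an error bound that remains useful for all $k=o(L)$ (Theorem 1).
- **Any scheduler.** For long codes we prove a lower bound on latency over all admissible policies (Theorem 2). Latency depends on quantiles of the workloads, which the usual majorization arguments do not control. To our knowledge, the bound is new even for MDS codes.
- **The optimal codes.** Capacity-achieving codes attain the bound at every redundancy $d>1$, including $1<d<2$. For $\lambda\ge1-1/d$, they are the only codes with optimal mean wait (Theorem 3).
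- **Finite length.** For $L\to\infty$, we bound the gap to an MDS code through the reception overhead, and show that split-and-replicate is the slowest balanced code (Theorems 4 and 5).

The lower bound covers the queue-length policies of [1]. The matching upper bound uses unfinished work.

### B. System Model

There are $L$ work-conserving FIFO servers, initially empty. The *workload* of a server is its unfinished work. Every file is encoded with the same $(n,k)$ linear code $C$, of redundancy $d=n/k>1$. For a set $S$ of chunks, $\operatorname{rk}S$ denotes the rank of the corresponding columns of a generator matrix. An *information set* is a set of $k$ chunks of rank $k$.

Our time unit is the mean service time of one chunk. Dividing our latencies by $k$ converts them to the units of [1].

Requests form a Poisson process of rate $\lambda L/k$, where $0<\lambda<1$. Each request independently finds its chunks on a uniformly random ordered $n$-tuple of distinct servers. It also carries an independent exchangeable vector $(X_1,\dots,X_n)$ of service times. Their common marginal $X\ge0$ satisfies
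$$\mathbb EX=1,\qquad m_2:=\mathbb EX^2<\infty .$$
This includes *independent* chunk times, as in [1], and *equal* chunk times, which model a random file size. The residual service time $R$ has density $g(y)=\mathbb P(X>y)$ for $y\ge0$, and $g=0$ elsewhere.

A *policy* selects an information set when a request arrives and queues those $k$ reads. It may use the placement, all workloads, the whole past and randomization. It may not use the new request's service times. A policy is *admissible* if the expected total workload at time $t$ is $o(t)$.

Let $V_1\le\dots\le V_k$ be the workloads of the selected servers. The request's *wait* is $D=V_k$, the time until its last read starts. Its *latency* is distributed as
$$\max_{i\le k}\,(V_i+X_i),$$
with $(X_i)$ independent of $(V_i)$. We write $\bar D$ and $\bar W$ for the long-run mean wait and latency. Precisely, each is the lower limit of the expected sum over requests in $[0,t]$, divided by $\lambda Lt/k$. With equal chunk times, $\bar W=\bar D+1$.

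### C. Least-Loaded Scheduling Policy

The *least-loaded policy* scans the file's servers in increasing order of workload, breaking ties by server index. It selects each chunk that is linearly independent of those already selected. For an MDS code it reads the $k$ least loaded servers. For split-and-replicate it is the $k$-split policy of [1], with workloads in place of queue lengths.

We use the standard property of the matroid greedy algorithm [11].

**Lemma 1.** *Let $S$ be the set of chunks whose servers have workload at most $w$. The least-loaded policy selects exactly $k-\operatorname{rk}S$ chunks outside $S$. In any given state, it minimizes all of $V_1,\dots,V_k$ simultaneously.*

Indeed, the scan selects a basis of $S$ before leaving $S$, and no information set has more than $\operatorname{rk}S$ elements in $S$. The remaining proofs are in the Appendix.

## II. Latency of a General Linear Code

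### A. The Code on an Erasure Channel

Erase each chunk independently with probability $p$, and let $S_p$ be the surviving set. Define
$$h(p)=1-\frac{\mathbb E\operatorname{rk}S_p}{k},\qquad P_e(p)=\mathbb P(\operatorname{rk}S_p<k).$$
These are the expected fraction of information lost and the block error probability.

The function $h$ is nondecreasing, with $h(1)=1$. It is $d$-Lipschitz because one chunk changes the rank by at most one. Considering a fixed information set shows that $h(p)\le p$.

Next, reveal the chunks in uniformly random order. Let $N_i$ be the number revealed when the rank first reaches $i$, and put $N=N_k$. The *reception overhead* is
$$\varepsilon=\frac{\mathbb EN-k}{k}.$$
It vanishes exactly for MDS codes. Note that
$$i\le N_i\le i+N-k. \tag{1}$$

### B. Mean Latency

Consider the equation
$$u(w)=\lambda\,\mathbb E\,h\big(u(w-R)\big)\quad(w\ge0),\qquad u(w)=1\quad(w<0). \tag{2}$$
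It has a unique solution with values in $[0,1]$ (Lemma 3). For $h(p)=p$, it is the Pollaczek–Khinchine equation for the workload tail of an M/G/1 queue.

**Theorem 1.** *For every linear code, the least-loaded policy is admissible and the sorted workloads converge in law to a steady state. Let $U(w)$ be the steady-state fraction of servers with workload above $w$.*

*(a) For all $L\ge n$ and $w\ge0$,*
$$\mathbb E\,|U(w)-u(w)|\le c\,(k/L)^{1/3},$$
*where $c$ depends only on upper bounds for $d$, $w$ and $m_2$.*

*(b) Fix the code and the law of $(X_1,\dots,X_n)$, and let $L\to\infty$. The workloads at a request's servers become independent, each with tail $u$. The means $\bar W$ and $\bar D$ converge to the values $\bar W(C)$ and $\bar D(C)$ computed from these independent workloads. In particular,*
$$\bar D(C)=\int_0^\infty P_e\big(u(w)\big)\,dw. \tag{3}$$

*Remark 1.* The code enters twice. Its information loss $h$ determines the congestion, and its block error probability converts that congestion into delay.

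## III. Analysis of Optimal Latency with General Service Time

In this section we consider sequences of systems in the *long-code regime*:
$$k\to\infty,\qquad n/k\to d\in(1,\infty),\qquad n/L\to0 .$$
The load $\lambda$ and the marginal law of $X$ stay fixed.

The codes *achieve capacity* if $P_e(p)\to0$ for every $p<1-1/d$. Since $P_e(p)=\mathbb P(N>\mathrm{Bin}(n,1-p))$, with the binomial independent of $N$, this is equivalent to $\varepsilon\to0$.

Let $R_1,R_2,\dots$ be independent copies of $R$, and define
$$F(w)=(1-\lambda)\sum_{j\ge0}(\lambda d)^j\,\mathbb P(R_1+\dots+R_j\le w),\qquad w\ge0 .$$
As $g\le1$, the $j$-th probability is at most $w^j/j!$. So the series converges even when $\lambda d>1$, and it is the unique locally bounded solution of
$$F(w)=1-\lambda+\lambda d\int_0^w g(y)F(w-y)\,dy. \tag{4}$$
The function $F$ is continuous and strictly increasing, with $F(0)=1-\lambda$ and $F(\infty)>1$. Hence
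$$v(x)=\min\{w\ge0:F(w)\ge x\}$$
is continuous on $[0,1]$. Our benchmarks are
$$D^*=v(1/d),\qquad W_k^*=\mathbb E\max_{i\le k}\big(v(i/n)+X_i\big).$$

### A. A Lower Bound for Every Policy

Let $Z_m(t)$ be the $m$-th smallest of the $L$ workloads, and put
$$\bar z_m=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb EZ_m(s)\,ds .$$

**Lemma 2.** *In the long-code regime, $\bar z_m\ge v(m/L)-o(1)$, uniformly over $m$, codes and admissible policies.*

**Theorem 2.** *In the long-code regime, all linear codes and all admissible policies satisfy*
$$\bar W\ \ge\ \mathbb E\max_{i\le k}\big(v(N_i/n)+X_i\big)-o(1)\ \ge\ W_k^*-o(1),$$
$$\bar D\ \ge\ \mathbb E\,v(N/n)-o(1)\ \ge\ D^*-o(1),$$
*where $(N_i)$ is independent of $(X_i)$.*

*Remark 2.* A server can only receive reads of files that it stores, and these are requested at rate about $\lambda d$. A lightly loaded server therefore often runs out of work, whatever the scheduler does. Stability allows only a fraction $1-\lambda$ of server time to be idle. This limits how lightly loaded the best $m$ servers can be.

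### B. Codes that Attain the Bound

**Theorem 3.** *Consider the long-code regime.*

*(a) If the codes achieve capacity, the least-loaded policy has $\bar W=W_k^*+o(1)$ and $\bar D\to D^*$.*

*(b) Let $\lambda\ge1-1/d$. If some admissible policies have $\bar D\to D^*$, then the codes achieve capacity. The same conclusion follows from $\bar W=W_k^*+o(1)$ if the chunk times are equal, or independent and bounded.*

*Remark 3.* Binary Reed–Muller codes of growing length, with rates converging in $(0,1)$, achieve capacity under block decoding [12]. By part (a), they are asymptotically as fast as any MDS code under any admissible policy. By part (b), optimal wait at a single load $\lambda\ge1-1/d$ and a single service law implies optimality at every load and every finite-variance law.

### C. (Special Case): Exponential Service

Let the chunk times be independent and exponential. Take $\lambda\ge1-1/d$ and $\rho=\lambda d\ne1$. Summing the series gives $F'(w)=(1-\lambda)\rho e^{(\rho-1)w}$, so
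$$D^*=\frac1{\rho-1}\ln\frac{d-1}{\lambda d^2(1-\lambda)} .$$

The maximum defining $W_k^*$, centered by $\ln\sum_{i\le k}e^{v(i/n)}$, converges to a standard Gumbel variable. Its mean also converges, because the maximum stays within a constant of $\max_iX_i$. Moreover,
$$\frac1k\sum_{i\le k}e^{v(i/n)}\to d\int_0^{1/d}e^{v(x)}dx=d(1-\lambda)e^{\rho D^*}.$$
Writing $H(k)$ for the harmonic number, the optimal latency is therefore
$$H(k)+\rho D^*+\ln\big(d(1-\lambda)\big)+o(1).$$
An empty system has latency $H(k)$. At $d=1.4$ and $\lambda=0.9$, the unavoidable cost of queueing is about $2.00$ chunk service times.

## IV. Comparison of Codes at Finite Length

We now fix $(n,k)$, use the least-loaded policy, and let $L\to\infty$ as in Theorem 1(b). Let $C_0$ be an $(n,k)$ MDS code over a sufficiently large field.

### A. Gap to an MDS Code

**Theorem 4.** *Let $C$ be an $(n,k)$ linear code with reception overhead $\varepsilon$.*

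*(a) We have $\bar W(C)\ge\bar W(C_0)$. If $\varepsilon\le(d-1)/4$, then*
$$\bar W(C)-\bar W(C_0)\le c\,\varepsilon,$$
*where $c$ depends only on $\lambda$, $d$ and $m_2$. Both statements also hold for $\bar D$.*

*(b) If $\lambda\ge1-1/d$, then*
$$\bar D(C)-\bar D(C_0)\ge\frac{k}{2(n+1)}\,\varepsilon .$$

This gives the exact order of the cost of a small alphabet.

**Corollary 1.** *Let $\lambda\ge1-1/d$, $k\ge2$ and $n-k\ge\max(2q,8)$. The minimum of $\bar D(C)-\bar D(C_0)$ over $(n,k)$ linear codes over $\mathbb F_q$ is $\Theta(1/(qk))$. The constants depend only on $\lambda$, $d$ and $m_2$.*

### B. Gain over Split-and-Replicate

Call a code *balanced* if $\operatorname{rk}S\ge|S|/d$ for every set $S$ of chunks. MDS codes and split-and-replicate are both balanced. Let $u_s$ solve (2) with $h(p)=p^d$.

**Theorem 5.** *Every balanced code satisfies*
$$\bar W(C)\le\mathbb E\max_{i\le k}\,(V_i^s+X_i),$$
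*where the $V_i^s$ have tail $u_s^d$ and are independent of each other and of $(X_i)$. For integer $d$, split-and-replicate gives equality.*

*Remark 4.* Thus the two layouts of [1] are the fastest and the slowest balanced codes under this policy. The "power of $d$" upper bound also remains valid for fractional $d$.

## V. Conclusion and Future Work

For long codes, random placement and FIFO service, we found the least mean latency over admissible policies and showed that capacity-achieving codes attain it. We have not determined the best latency available from queue lengths alone. We have also not characterized the latency-optimal codes for independent unbounded chunk times, where our converse concerns only the wait. Codes whose length is proportional to $L$, and cancellation of reads already in service, are further open cases.

# APPENDIX

## A. General Linear Codes

**Lemma 3.** *Let $h$ be nondecreasing and $d$-Lipschitz on $[0,1]$, with $0\le h(p)\le p$ and $h(1)=1$. All functions below take values in $[0,1]$ and equal $1$ on $(-\infty,0)$.*

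*(i) Equation (2) has a unique solution $u$. Any function satisfying (2) with "$\le$" lies below $u$. In particular, $u$ is nondecreasing in $h$.*

*(ii) If $\tilde u$ satisfies (2) up to an error $\delta$ on $[0,w]$, then $|\tilde u(w)-u(w)|\le\delta e^{dw}$.*

*(iii) We have $u\le\bar u$, where $\bar u$ is the solution for $h(p)=p$, and*
$$\mu:=\int_0^\infty\bar u(w)\,dw=\frac{\lambda m_2}{2(1-\lambda)}.$$

*(iv) The function $u$ is Lipschitz on $[0,\infty)$, with $u(0)=\lambda$. Almost everywhere, $\kappa u^2\le-u'\le\lambda$, where $\kappa=(1-\lambda)^2/m_2$.*

*Proof.* The right side of (2) is an order-preserving map of $u$. Since $g\le1$, its $j$-th iterates from any two starting functions differ at $w$ by at most $(dw)^j/j!$. This proves (i). The map preserves nonincreasing functions, so $u$ is nonincreasing.

Part (ii) is Gronwall's inequality. For (iii), $\bar u$ is the tail of a geometric sum of copies of $R$, with $\lambda/(1-\lambda)$ terms on average, and $\mathbb ER=m_2/2$.

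For (iv), let $V\ge0$ have tail $h(u(\cdot))$ and be independent of $R$. Then $u(w)=\lambda\mathbb P(V+R>w)$, so
$$-u'(w)=\lambda\,\mathbb Eg(w-V)\le\lambda .$$
By Cauchy–Schwarz, $\mathbb P(R>y)=\mathbb E(X-y)^+\le\sqrt{m_2g(y)}$ for $y\ge0$. Using $h(u)\le u$ and Jensen's inequality,
$$\frac{1-\lambda}{\lambda}u(w)\le\frac{u(w)}\lambda-h(u(w))=\mathbb P(V\le w<V+R)\le\sqrt{\frac{-m_2u'(w)}{\lambda}} .$$
Squaring gives the lower bound. ∎

### Proof of Theorem 1

*Monotonicity.* List the servers by workload. The positions of a request's servers in this list are uniform and independent of the state. They determine which chunks are selected.

Each request therefore adds an independent random vector $\xi\ge0$ to the sorted workload vector, which is then sorted again. The coordinate sum $|\xi|$ satisfies $\mathbb E|\xi|^2\le k^2m_2$. If two ordered initial states are driven by the same vectors, they stay ordered, and the difference of their total workloads never increases.

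*Balance equation.* For $p\in\{0,1/L,\dots,1\}$, define $h_L(p)$ like $h(p)$, erasing the chunks that fall in the top $pL$ positions. This function is also nondecreasing and $d$-Lipschitz, with $h_L(p)\le p$.

For an urn of $L$ balls in two colors, the laws of $n$ draws with and without replacement differ in total variation by at most $4n/L$ [13, Theorem 4]. Hence $|h_L-h|\le4n/L$.

Let $U_t(w)$ be the fraction of workloads above $w$ at time $t$, and let $\Lambda_t(w)=\int_w^\infty U_t(y)\,dy$. Adding a read to a workload $z$ increases $(z-w)^+$ by $\mathbb P(z+R>w)$ on average. Lemma 1 therefore gives, for $w\ge0$ and any initial state of finite mean,
$$\mathbb E\Lambda_t(w)-\mathbb E\Lambda_0(w)=\int_0^t\mathbb E\big[\lambda h_L(U_s(w-R))-U_s(w)\big]\,ds. \tag{5}$$

*Steady state.* From the empty state, the left side of (5) is nonnegative. Since $h_L(p)\le p$, Lemma 3(i) yields $t^{-1}\int_0^t\mathbb EU_s\,ds\le\bar u$.

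Following Loynes [14], start empty at time $-t$. The state at time $0$ increases with $t$. Its limit satisfies
$$\mathbb EU(w)\le\bar u(w), \tag{6}$$
so it has finite mean and defines a stationary process. Thus the policy is admissible. By monotone convergence, $\bar W$ and $\bar D$ are the stationary means.

In steady state, (5) becomes
$$\mathbb EU(w)=\lambda\,\mathbb Eh_L(U(w-R)). \tag{7}$$
As in Lemma 3(iv), this shows that $\mathbb EU$ is $1$-Lipschitz on $[0,\infty)$.

*Effect of one request.* Insert an extra request with a fixed vector $\xi$ into the stationary process. Let $\Delta_s(y)\ge0$ be the resulting increase of $U(y)$ after time $s$. By monotonicity,
$$\int_0^\infty\Delta_s(y)\,dy\le|\xi|/L. \tag{8}$$
Put $J(y)=\int_0^t\mathbb E\Delta_s(y)\,ds$. Subtracting the two copies of (5) gives $J(y)\le|\xi|/L+d\int_0^yJ$. Apply Gronwall's inequality and let $t\to\infty$:
$$\int_0^\infty\mathbb E\Delta_s(y)\,ds\le e^{dy}|\xi|/L. \tag{9}$$

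*Concentration.* Let $\eta=(k/L)^{1/3}$ and $A=\eta^{-1}\int_w^{w+\eta}U(y)\,dy$. This is a bounded function of the marked Poisson process of past requests.

The Poincaré inequality [15, Theorem 18.7] bounds the variance of such a function by the expected squared effect of adding one point, integrated against the intensity measure. Bounding one factor of the square by (8) and the other by (9), we obtain
$$\operatorname{Var}A\le\frac{\lambda L}{k}\cdot\frac{\mathbb E|\xi|^2}{L^2\eta}\,e^{d(w+1)}\le m_2\,e^{d(w+1)}\eta^2 .$$
Also $U(w)\ge A$ and $\mathbb E[U(w)-A]\le\eta/2$. Therefore
$$\mathbb E|U(w)-\mathbb EU(w)|\le\eta\Big(1+\sqrt{m_2e^{d(w+1)}}\Big).$$
By (7) and $|h_L-h|\le4d\eta^3$, the function $\mathbb EU$ satisfies (2) on $[0,w]$ up to an error $O(\eta)$. Lemma 3(ii) proves (a).

For (b), part (a) shows that the workloads of $n$ randomly sampled servers converge to independent variables with tail $u$. Each $V_i$ is a continuous function of these workloads and is bounded by their sum. Equation (6) supplies uniform integrability, so the means converge. Finally, Lemma 1 gives $\mathbb P(D>w)=P_e(u(w))$ for the limiting workloads, which proves (3). ∎

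## B. The Lower Bound

### Proof of Lemma 2

Fix $x\in(0,1]$ and $w>0$ with $F(w)<x$. Let $m=\lceil xL\rceil$ and $0<\delta<w$. We show that, in all sufficiently large systems, every admissible policy has $\bar z_m>w-\delta$. This suffices, because $\bar z_m$ is nondecreasing in $m$ and $v$ is uniformly continuous.

*Step 1: tokens.* Keep one token on each of $m$ least loaded servers. Draining preserves the order of workloads. After an arrival, move any tokens whose servers have left this set to the servers that have entered it. A move never increases the workload under a token, and that workload is always at most $Z_m(t)$.

Whenever a requested file has a chunk on a token's server, say that the token is *offered* that chunk's service time. This applies whether or not the chunk is read. The workload under a token can rise only by amounts offered to it.

Token positions are fixed before each placement is drawn. So, under every policy, the offered streams have the same joint law as the streams at $m$ fixed servers. Each is compound Poisson, with rate $\lambda n/k$ and jump law $X$.

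*Step 2: dams.* Fix a window $[s,s+T]$ and attach a finite dam to each token. The dam starts with content $w$, drains at unit rate, accepts every offer, and spills any content above $w$.

We recall the classical idle probability of this dam at input rate $\lambda d$. By level crossing, its stationary distribution function $G$ satisfies
$$G(y)=G(0)+\lambda d\int_0^yg(z)G(y-z)\,dz\quad(0\le y\le w),\qquad G(w)=1.$$
Comparing with (4) gives $G(0)=(1-\lambda)/F(w)$, which exceeds $(1-\lambda)/x$.

Let $Y$ be the idle time of the dams in the window, averaged over tokens. The dam is regenerative, and its input on a fixed window converges in total variation as $n/k\to d$. We can therefore fix $\gamma\in(0,1)$ and a large multiple $T$ of $\delta$ such that, in all sufficiently large systems,
$$\mathbb EY\ge T\Big(\frac{1-\lambda}{x}+2\gamma\Big). \tag{10}$$

*Step 3: comparison of idle times.* Cut each dam's window into cycles at its spill times. Every cycle starts with content $w$. Call a cycle *dry* if the dam has positive idle time in it.

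Consider a dry cycle that starts at $a$ and whose last idle period ends at $b$. Let $O$ be the work offered during $(a,b)$. The dam's idle time in this cycle is exactly $b-a-w-O$. The token sits on an idle server during $(a,b)$ for at least $b-a-Z_m(a)-O$. Thus its idle time is at least the dam's idle time plus $w-Z_m(a)$.

Round $a$ up to a grid point $s+j\delta$. Dry cycles last longer than $w>\delta$. Hence different dry cycles of one dam receive different indices $j$, with $0\le j<T/\delta$. Workloads fall at rate at most one, so $Z_m(a)\le Z_m(s+j\delta)+\delta$.

Let $\sigma_j$ be the fraction of tokens that have a dry cycle with index $j$. Let $I$ be the total idle time of all servers in the window. Tokens occupy distinct servers, so
$$\frac Im\ge Y+\sum_j\sigma_j\big(w-\delta-Z_m(s+j\delta)\big). \tag{11}$$

*Step 4: removing the dependence on the policy.* A policy can correlate $Z_m$ with $\sigma_j$. However, $\sigma_j$ depends only on the offered streams, and we now show that it is nearly deterministic.

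Two given tokens receive offers from a common request at rate at most $(\lambda n/k)(n/L)$. For one of them, replace these common offers by an independent copy. This makes the two streams independent, and alters the window with probability $O(n/L)$. Hence
$$\operatorname{Var}\sigma_j\le1/m+O(n/L)\to0 .$$

Put $\pi_j=\mathbb E\sigma_j$, which depends on neither $s$ nor the policy, and let $\eta=\gamma\delta/(2w)$. With probability $1-o(1)$, we have $|\sigma_j-\pi_j|\le\eta$ for all $j$. On that event, (11) gives
$$\frac Im\ge Y-\gamma T+\sum_j(\pi_j+\eta)\big(w-\delta-Z_m(s+j\delta)\big). \tag{12}$$
The left side is always nonnegative, and the right side is always at most $T+2wT/\delta$. So (12) holds in expectation up to an error $o(1)$, uniformly in $s$ and the policy.

*Step 5: averaging.* We may assume $\bar z_m<\infty$. Average the expectation of (12) over $s\in[0,t-T]$, and let $t\to\infty$ along a sequence that attains the lower limit $\bar z_m$.

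The expected work assigned by time $t$ is $\lambda Lt$. By admissibility, the expected total idle time is $(1-\lambda)Lt+o(t)$. The averaged left side thus tends to $T(1-\lambda)L/m$, which is at most $T(1-\lambda)/x$. Together with (10), this gives
$$0\ge\gamma T-o(1)+(w-\delta-\bar z_m)\sum_j(\pi_j+\eta).$$
In all sufficiently large systems, it follows that $\bar z_m>w-\delta$. ∎

### Proof of Theorem 2

Let $M_1<\dots<M_n$ be the positions of a request's servers in the sorted list. They form a uniform $n$-subset of $\{1,\dots,L\}$. The chunks occupy them in an independent uniform order, and both are independent of the state. The law of large numbers for sampling without replacement gives
$$\max_{j\le n}|M_j/L-j/n|\to0\quad\text{in probability}. \tag{13}$$

By Lemma 1, every policy has $V_i\ge Z_{M_{N_i}}$. Given the sorted state $z$, the mean latency is therefore at least
$$\phi(z)=\mathbb E\max_{i\le k}\big(z_{M_{N_i}}+X_i\big).$$
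This function is convex, nondecreasing, and $1$-Lipschitz in the maximum norm. Since arrivals are Poisson, Jensen's inequality gives
$$\bar W\ge\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\phi(Z(s))\,ds\ge\phi(\bar z).$$
Now apply Lemma 2, then (13) and the uniform continuity of $v$. This gives the first inequality for $\bar W$. The second follows from $N_i\ge i$. Omitting the $X_i$ from $\phi$ gives the bounds for $\bar D$. ∎

## C. Capacity-Achieving Codes

Write $r=n-k$. A subscript $0$ on $h$, $u$ or $P_e$ refers to the MDS code, so that
$$kh_0(p)=\mathbb E\big(\mathrm{Bin}(n,p)-r\big)^+ .$$
Let $b(j)=\mathbb P(N>n-j)$. This is the probability that $j$ uniformly placed erasures prevent decoding.

**Lemma 4.** *Every code satisfies $0\le h-h_0\le\varepsilon$. If $\varepsilon\le(d-1)/4$, where $d=n/k$, then*
$$b(j)\le\frac{16\,\varepsilon j}{(d-1)r}\quad(j\le r/2),\qquad b(j)\le\frac{4j}{r}\quad(\text{all }j).$$

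*Proof.* By (1), the rank of the first $\ell$ revealed chunks lies between $\min(\ell,k)-(N-k)$ and $\min(\ell,k)$. This proves the first claim.

Let $j_0=\lceil r/2\rceil$ and $\beta=2\varepsilon/(d-1)\le1/2$. Markov's inequality for $N-k$ gives $b(j_0)\le\beta$.

For $1\le j\le j_0$, take $\ell=\lfloor j_0/j\rfloor$ independent uniform $j$-sets of erasures. Their union has at most $j_0$ elements and is uniform given its size. Hence $1-(1-b(j))^\ell\le\beta$, and so
$$\ell\, b(j)\le-\ln(1-\beta)\le2\beta .$$
Since $\ell\ge r/(4j)$, the first bound on $b(j)$ follows. It implies the second for $j\le r/2$, and the second is trivial for larger $j$. ∎

### Proof of Theorem 3

*(a)* By Lemma 4 and $\varepsilon\to0$, the functions $h$ converge uniformly to $h_*(p)=(1-d(1-p))^+$. Let $u_*$ solve (2) for $h_*$, and put $f=1-u_*$. Theorem 1(a) and Lemma 3(ii) give $1-U(w)\to f(w)$ in probability for each $w$.

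The equation for $f$ is
$$f(w)=1-\lambda+\lambda\int_0^wg(y)\min\{1,\,d\,f(w-y)\}\,dy .$$
By (4), $F$ solves this equation on $[0,D^*]$, so $f=F$ there. By Lemma 3(iv), $f$ is strictly increasing while it is below $1$. Consequently,
$$f(v(x)+\eta)>x\qquad\text{for all }0\le x\le1/d\text{ and }\eta>0. \tag{14}$$

Under the least-loaded policy, $V_i=Z_{M_{N_i}}$. By (1), (13) and $\varepsilon\to0$, we have $\max_{i\le k}|M_{N_i}/L-i/n|\to0$ in probability.

Fix $x$ and $\eta$ as in (14). Because that inequality is strict, with probability tending to one we have $V_i\le v(x)+\eta$ for every $i\le k$ with $\min(i/n,1/d)\le x$. Letting $x$ range over a fine finite grid of $[0,1/d]$ gives
$$\max_{i\le k}\big(V_i-v(i/n)\big)^+\to0\quad\text{in probability}. \tag{15}$$

This maximum is at most $D$. Let $K$ count the request's servers with workload above $w$. Given $K$, the affected chunks form a uniform set. For large $k$, Lemma 4 and (6) therefore give
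$$\mathbb P(D>w)=\mathbb E\,b(K)\le\frac{4n}{r}\,\bar u(w).$$
Thus $D$ is uniformly integrable, and (15) also holds in mean. It follows that $\bar W\le W_k^*+o(1)$ and $\bar D\le D^*+o(1)$. Theorem 2 gives the reverse inequalities.

*(b)* Since $F(0)=1-\lambda\le1/d$, the function $v$ is strictly increasing on $[1/d,1]$. Suppose the codes do not achieve capacity. Then there are $\delta>0$ and a subsequence along which
$$\mathbb P\big(v(N/n)>D^*+2\delta\big)\ge\delta .$$
We always have $v(N/n)\ge D^*-o(1)$. So Theorem 2 gives $\bar D\ge D^*+2\delta^2-o(1)$ along this subsequence. This proves the claim for the wait, and for the latency with equal chunk times.

Now let the chunk times be independent, with essential supremum $x_{\max}<\infty$. Then $\max_i(v(i/n)+X_i)\to D^*+x_{\max}$ in mean. The variable $\max_i(v(N_i/n)+X_i)$ is never smaller. Through its term $i=k$, it exceeds $D^*+x_{\max}+\delta$ with probability at least $\delta\,\mathbb P(X>x_{\max}-\delta)>0$. By Theorem 2, $\bar W-W_k^*$ stays bounded away from zero along the subsequence. ∎

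## D. Codes of Finite Length

Let $\tau(p)$ be the length of the set $\{w\ge0:u(w)>p\}$, and define $\tau_0$ from $u_0$ in the same way. Let $\theta_1>\dots>\theta_n$ be the ordered values of $n$ independent uniform variables on $[0,1]$, independent of $(N_i)$ and $(X_i)$. In the limit of Theorem 1(b), the selected workloads can be represented as
$$V_i=\tau(\theta_{N_i})\ \text{ for }C,\qquad V_i=\tau_0(\theta_i)\ \text{ for }C_0 .$$

### Proof of Theorem 4

*(a)* Since $h\ge h_0$, we have $u\ge u_0$ and $\tau\ge\tau_0$. Together with $N_i\ge i$, this shows that $C_0$ has the smaller latency and wait.

Now assume $\varepsilon\le(d-1)/4$. Below, $c$ denotes constants that depend only on $\lambda$, $d$ and $m_2$. Put
$$p_0=\frac{r^2}{16n^2},\qquad w_0=\frac{\mu}{p_0}.$$
By Lemma 3, $u(w)\le p_0$ for $w\ge w_0$, and $\tau$ is $c$-Lipschitz on $[p_0,\infty)$.

*Small erasure probabilities.* For $p\le p_0$, let $K=\#\{j:\theta_j<p\}$. Chebyshev's inequality gives $\mathbb P(K\ge r/2)\le16np/r^2\le1/n$. Therefore
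$$kh_0'(p)=n\,\mathbb P\big(\mathrm{Bin}(n-1,p)\ge r\big)\le1 . \tag{16}$$
The event $\theta_N<p$ is the event $N>n-K$, and $\mathbb P(N>k)\le k\varepsilon$. By Lemma 4,
$$\mathbb P(\theta_N<p,\ N>k)\le\mathbb E[b(K);K\le r/2]+k\varepsilon\,\mathbb P(K>r/2)\le c\,\varepsilon p. \tag{17}$$

The rank of the first $n-K$ chunks differs from its MDS value only on the event in (17), and then by at most $k$. So $h(p)-h_0(p)\le c\varepsilon p$ for $p\le p_0$. Since $h-h_0\le\varepsilon$, this bound extends to all $p$.

*Change in the workloads.* Lemma 3(ii) gives $u-u_0\le\varepsilon e^{dw_0}$ on $[0,w_0]$. For $p\ge p_0$ we have $\tau_0(p)\le w_0$, and hence $\tau(p+\varepsilon e^{dw_0})\le\tau_0(p)$. The Lipschitz bound yields
$$\tau(p)-\tau_0(p)\le c\varepsilon\qquad(p\ge p_0). \tag{18}$$

Next, integrate the difference of the two equations (2), using (16) for $w>w_0$:
$$\int_0^\infty(u-u_0)=\lambda\int_0^\infty\big[h(u)-h_0(u)\big]+\lambda\int_0^\infty\big[h_0(u)-h_0(u_0)\big]\le c\varepsilon+\lambda\int_0^\infty(u-u_0).$$
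Thus
$$\int_0^1(\tau-\tau_0)\,dp=\int_0^\infty(u-u_0)\,dw\le c\varepsilon .$$
The expected number of $i\le k$ with $\theta_i<p$ is $kh_0(p)$. By (16) and (18),
$$\mathbb E\max_{i\le k}\big[\tau(\theta_i)-\tau_0(\theta_i)\big]\le c\varepsilon+\int_0^{p_0}(\tau-\tau_0)\,kh_0'\,dp\le c\varepsilon. \tag{19}$$

*Change in the selected servers.* By (1), $V_i\le\tau(\theta_{i+N-k})$. Put $\zeta=\theta_k-\theta_N$, so that $\mathbb E\zeta=k\varepsilon/(n+1)$. Uniform spacings are exchangeable. Hence, given $N$, the vector $(\theta_{i+N-k})_{i\le k}$ has the law of $(\theta_i-\zeta)_{i\le k}$.

The smallest entry of the latter vector is $\theta_N$, and $\zeta=0$ when $N=k$. Splitting according to whether $\theta_N\ge p_0$, we get
$$\mathbb E\max_{i\le k}\big[\tau(\theta_i-\zeta)-\tau(\theta_i)\big]\le c\,\mathbb E\zeta+\mathbb E\big[\tau(\theta_N);\ \theta_N<p_0,\ N>k\big]. \tag{20}$$
By (17), the last term equals
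$$\int_0^\infty\mathbb P\big(\theta_N<\min(u(w),p_0),\ N>k\big)\,dw\le c\,\varepsilon\mu .$$

The gap $\bar W(C)-\bar W(C_0)$ is at most the sum of the left sides of (19) and (20). So is the gap in $\bar D$. This proves (a).

*(b)* Use (3), $u\ge u_0$ and $|u'|\le\lambda$:
$$\bar D(C)-\bar D(C_0)\ge\frac1\lambda\int_0^\lambda(P_e-P_{e,0})\,dp=\frac1\lambda\sum_{j=0}^rb(j)\int_0^\lambda\binom njp^j(1-p)^{n-j}\,dp .$$
The last integral equals $\mathbb P(\mathrm{Bin}(n+1,\lambda)>j)/(n+1)$. A binomial variable with integer mean has that mean as a median. As $\lambda\ge r/n$, every $j\le r$ satisfies
$$\mathbb P\big(\mathrm{Bin}(n+1,\lambda)>j\big)\ge\lambda\,\mathbb P\big(\mathrm{Bin}(n,\lambda)\ge r\big)\ge\lambda/2 .$$
Finally, $\sum_{j=0}^rb(j)=\mathbb EN-k=k\varepsilon$. ∎

### Proof of Corollary 1

Draw independent uniform columns from $\mathbb F_q^k$. The expected number of dependent columns drawn before reaching rank $k$ is
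$$\sum_{i=1}^k\frac1{q^i-1}\le\frac4q .$$
Conditioning on reaching rank $k$ within $n$ draws cannot increase this mean, and leaves the first $n$ columns exchangeable. So some code has $\varepsilon\le4/(qk)$. This is at most $(d-1)/4$ because $r\ge8$, and Theorem 4(a) applies.

Conversely, take any code and reveal $k-2$ columns. If they are dependent, then $N>k$. Otherwise, the remaining $r+2$ columns lie on the $q+1$ lines of a two-dimensional quotient space, with zero vectors assigned to any line. The next two columns lie on the same line with probability at least
$$\frac{(r+2)/(q+1)-1}{r+1}\ge\frac1{2(q+1)},$$
since $r\ge2q$. Hence $k\varepsilon\ge\mathbb P(N>k)\ge1/(2(q+1))$, and Theorem 4(b) applies. ∎

### Proof of Theorem 5

We use an exponential-clock argument from network reliability [16]. Give the chunks independent exponential labels of rate $1$, and assign workload $\tau(e^{-t})$ to a chunk with label $t$. Reveal the chunks in increasing order of label.

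When the revealed rank is $i$, balance implies that their span contains at most $di$ chunks. At least $d(k-i)$ unrevealed chunks lie outside it. Given the past, the time to the next rank increase is therefore exponential with rate at least $d(k-i)$.

The successive spacings of $k$ independent exponential variables of rate $d$ have exactly these rates. So the selected labels can be coupled to lie below the order statistics of such variables $E_1,\dots,E_k$.

Counting the selected labels above $-\ln p$ gives $h(p)\le p^d$. Hence $u\le u_s$ by Lemma 3(i). Let $\tau_s$ be defined from $u_s$ as $\tau$ is from $u$. The sorted selected workloads are then bounded by the sorted values of $V_i^s=\tau_s(e^{-E_i})$, which are independent with tail $u_s^d$. Exchangeability of the $X_i$ gives the stated bound.

For split-and-replicate, the selected labels are $k$ independent minima of $d$ labels each. Equality therefore holds throughout. ∎
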